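# Almost-Linear-Time Spectral Clustering of the Gaussian Anchor Graph Using Poisson Binning

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering on a fully connected Gaussian graph takes quadratic time when done directly. Random features, landmarks and density estimation lower this cost, but none is known to give a spectral guarantee in almost-linear time on arbitrary high-dimensional data. We obtain such a guarantee for the *anchor normalization* of the graph. This is the transition matrix $P$ of the walk that adds Gaussian noise to a data point and redraws the point from its posterior.

For any $N$ points in $\mathbb R^d$, any bandwidth and any $\epsilon=N^{-o(1)}$, our randomized algorithm computes a sparse matrix within $\epsilon$ of $P$ in spectral norm, using $dN^{1+o(1)}$ arithmetic operations. In the same time it approximates the optimal empirical denoiser at one Gaussian perturbation of every point. These perturbations are drawn by the algorithm and are dependent.

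We also prove a dimension-free inequality: the Laplacian of $P$ dominates that of the doubly stochastic Gaussian kernel graph of the same bandwidth. Consequently the algorithm approximately recovers exact spectral clustering on that graph, provided it has an eigengap and its clusters are stable under the noise.

## 1 Introduction

Spectral clustering (SC) groups $N$ points using the extreme eigenvectors of a normalized similarity graph. A fully connected graph keeps many weak connections that can be strong in aggregate, but it takes $O(N^2d)$ time to form. Wu et al. [1] replaced it with $R$ random binning (RB) grids [2], at cost $O(NRd)$, and asked whether $R$ must grow in proportion to $N$. Behind this lies a general question. Can the spectrum of a fully connected graph be approximated in essentially linear time, with no assumption on the data or the dimension?

One family of methods uses random features or landmarks. Their cost is linear in $N$ only while the number of features stays small. For RB, a spectral approximation of the kernel matrix with a constant ridge can require $\Omega(N)$ grids [3]. Anchor graphs [4, 5] connect points through shared landmarks and normalize at the landmarks; see [6] for a related construction. They are made sparse by keeping a few nearby anchors, without a worst-case guarantee.

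A second family sparsifies the kernel graph. Almost-linear time is known in low dimension and for slowly varying kernels [7, 8]. For the Gaussian kernel in high dimension, the known methods rely on kernel density estimation [10, 11, 12]. A query at density $\mu$ costs $\mu^{-0.173-o(1)}$ with the data structure of [9], so the degrees alone take time $N^{1.173+o(1)}$. Every exponent we know for this route exceeds one.

A third line of work concerns the posterior of a data point given a noisy copy. This posterior defines both the anchor graph with a continuum of anchors and the optimal denoiser of a diffusion model on its training set. It has been approximated by subsampling and neighbor retrieval [15, 16, 17]. Density estimation bounds do not help when $d\gg\log N$, because the kernel density at a noisy point is $e^{-\Omega(d)}$. In that regime we know of no earlier worst-case $N^{2-\Omega(1)}$ algorithm for either object.

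Our contributions are the following.

1. We introduce *Poisson binning*. For every dataset and every $\epsilon=N^{-o(1)}$, it approximates the fully connected Gaussian anchor graph to spectral error $\epsilon$ in time $dN^{1+o(1)}$ (Theorem 2).

2. In the same time, it draws a Gaussian perturbation of each point and approximates the posterior, the mixture density and the denoiser there (Theorem 1). The guarantee holds for each point separately, and the perturbations are dependent.

3. We prove that the anchor Laplacian dominates a class of normalized kernel Laplacians, including the doubly stochastic and Metropolis ones (Theorem 3). Under an eigengap and a noise-stability condition, our output is therefore close to exact SC on those graphs (Theorem 4).

We do not approximate the degree-normalized matrix $D^{-1/2}WD^{-1/2}$ used in [1]. Section 5.3 gives evidence that this is harder. The results are asymptotic, the constants are large, and we report no experiments.

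## 2 Spectral Clustering and Random Binning

Let $x_1,\dots,x_N\in\mathbb R^d$, with $N$ larger than an absolute constant. We rescale the data so that the bandwidth is one. Real arithmetic, elementary functions, rounding, and uniform or Gaussian draws have unit cost.

### 2.1 Spectral clustering on the anchor graph

The Gaussian kernel matrix is $W_{ij}=e^{-\|x_i-x_j\|^2/2}$. An anchor graph [4] walks from a point to an anchor with probability proportional to the kernel, and returns to a point by Bayes' rule. We let the anchors fill $\mathbb R^d$ uniformly. Write $p_i$ for the density of $\mathcal N(x_i,I)$, and put

$$p=\sum_j p_j,\qquad \pi_j(z)=\frac{p_j(z)}{p(z)},\qquad P_{ij}=\int\frac{p_i\,p_j}{p}=\mathbb E_{z\sim p_i}\,\pi_j(z). \tag{1}$$

The matrix $P$ is symmetric, positive semidefinite and doubly stochastic, and all its entries are positive. It is also the proximal sampler [13] of the empirical distribution, and it has the same nonzero spectrum as the augmentation graph [14] for Gaussian augmentations.

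SC minimizes $\operatorname{tr}U^T(I-P)U$ over $U\in\mathbb R^{N\times K}$ with $U^TU=I$, and then runs $K$-means on the rows of $U$.

Since $p\ge\sqrt{p_ip_j}$, we have

$$P_{ij}\le\int\sqrt{p_ip_j}=e^{-\|x_i-x_j\|^2/8}. \tag{2}$$

### 2.2 Random binning

RB puts each point in one bin of a random partition, so that two points collide with probability equal to their similarity. It therefore misses weak connections. Suppose $x_1$ lies at distance $\sqrt{\ln N}$ from $N-1$ coincident points. Then $P_{11}\to0$, so $x_1$ is firmly attached to the group. Yet $W_{1j}=N^{-1/2}$, and $o(\sqrt N)$ partitions with this collision probability typically leave $x_1$ isolated.

In our scheme each point ranks the available bins and lives in its favorite. It also sends *probes*, which visit its $k$-th favorite with probability roughly proportional to $1/k$. The harmonic sum is logarithmic, so few probes are needed. A large group nevertheless reaches, collectively, the bins of the distant points attached to it.

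Several ingredients are borrowed. The choice of a favorite is the Poisson functional representation [18], and the link between ranks and likelihood ratios is the idea of the Poisson matching lemma [19]. Revealing a Gaussian observation in small increments is standard in stochastic localization [20] and relative entropy coding [21]. Probing extra bins is familiar from near neighbor search [22, 23]. The new step is to show that subpolynomially many probes per point capture almost all of each posterior in expectation, in any dimension (Lemma 3).

## 3 Scalable Spectral Clustering Using Poisson Binning

Fix $1/N\le\epsilon\le1/2$, and set

$$\ell=\ln N,\quad m=\lceil20\ell\rceil,\quad w=400m\ell,\quad \eta=\frac{\ln\ell}{\sqrt\ell},\quad H=1+\Big\lceil\frac{2\ln(2w)}{\eta}\Big\rceil=O(\sqrt\ell).$$

Let $t_0=0$. For $1\le h\le H$, let $t_h=e^{-\eta(H-h)}$ and $\Delta_h=t_h-t_{h-1}$. Since $\eta\le1$,

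$$\textstyle\sum_h\Delta_h=1,\qquad \Delta_1\le(2w)^{-2},\qquad \Delta_h\le2\eta\,t_{h-1}\quad(h\ge2). \tag{3}$$

The remaining parameters are

$$M=12\ell N^{300\sqrt\eta},\qquad \mathcal I=[N^{-112},M],\qquad \Lambda=\int_{\mathcal I}\frac{d\tau}{\tau}=O(\ell),\qquad \Gamma=2m(12\ell\Lambda)^H,$$

$$\delta=\frac{\epsilon^2}{400w\Gamma},\qquad \Omega=\frac{2(1+\Lambda)^H}{\delta}\exp\Big(20\sqrt{\ell\ln(2^{H+1}/\delta)}\Big),\qquad B=\lceil\Omega/\delta^2\rceil .$$

Note that $\delta\ge N^{-3}$. The algorithm builds trees of depth $H$ with about $M$ children per node, and each point sends $B$ probes into each of at most $m$ trees.

### 3.1 Bins and features

**Algorithm 1: Poisson binning features**

1. *Cells.* Project the data onto $m$ independent standard Gaussian vectors. Lay $m$ independent, uniformly shifted grids of side $w$ on $\mathbb R^m$. The *home* of point $i$ is its cell in the first grid in which it is more than $100\ell$ from every wall.

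2. *Roots.* Each home cell is the root of a tree, and its *residents* are the points whose home it is. Every point places $B$ probes at each root whose cell contains it.

3. *Splitting.* For $h=1,\dots,H$, do the following at each node of depth $h-1$.
   - Let $c\in\mathbb R^d$ be its resident of least index.
   - Draw a rate-one Poisson process on $\mathcal I$. Each arrival $\tau_v$ is a child $v$, with an independent mark $g_v\sim\mathcal N(\Delta_hc,\Delta_hI)$. The score of $v$ for point $j$ is
   $$a_j(v)=\tau_v^{-1}\exp\big(\langle g_v-\Delta_hc,\;x_j-c\rangle-\tfrac12\Delta_h\|x_j-c\|^2\big).$$
   - Move each resident $i$ to the child that maximizes $a_i$. Move each probe of $j$ independently to a child chosen with probability proportional to $a_j$.
   - Delete the children that have no residents, together with their probes.

4. *Features.* The nodes of depth $H$ are the *bins*. For a bin $v$, let $z_v$ be the sum of the marks on its path and $s_j(v)$ the product of the scores $a_j$ on its path. Let $q_j(v)$ be the probability that a probe of $j$ placed at its root reaches $v$, with $q_j(v)=0$ if $j$ is outside the root cell. If $n_j(v)$ probes of $j$ arrived, set
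$$Z_{jv}=\frac{s_j(v)\,n_j(v)}{B\,q_j(v)},$$
and set $Z_{jv}=0$ if none did.

A run is abandoned if some point has no home, or if a node being split has no children or more than $2M$.

Each row of $Z$ has at most $mB$ nonzeros. A probe accumulates $s_j(v)$ and $q_j(v)$ as it descends. The exponential factor in $a_j$ is the density of $\mathcal N(\Delta_hx_j,\Delta_hI)$ relative to the law of the mark. Multiplying these factors along a path gives

$$\frac{s_j(v)}{s_i(v)}=\frac{p_j(z_v)}{p_i(z_v)}. \tag{4}$$

Column $v$ of $Z$ thus estimates the unnormalized posterior at $z_v$. Write $\widehat S_v=\sum_jZ_{jv}$ and $\widehat\pi_j^{\,v}=Z_{jv}/\widehat S_v$. If $\widehat S_v=0$, let $\widehat\pi^{\,v}$ be a point mass on a resident.

### 3.2 Graph construction and eigendecomposition

Let $Q_v$ be the set of residents of bin $v$. For $i\in Q_v$, with all $s$ evaluated at $v$, define

$$\theta_{ij}=\frac{s_i}{s_i+s_j},\qquad T_v=\max\Big\{\widehat S_v,\sum_{k\in Q_v}s_k\Big\},\qquad F_{ij}=\frac{\min\{\theta_{ij}Z_{jv},\,2s_i\}}{T_v}. \tag{5}$$

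The factor $\theta_{ij}$ divides each edge between its endpoints. The maximum and the minimum prevent any point from receiving too many edges.

**Algorithm 2: SC by Poisson binning**

1. Run Algorithm 1. Independently for each $i$, draw $J_i$ from $\widehat\pi^{\,v}$, where $v$ is the bin of $i$. Set $X_{iJ_i}=1$ with probability $F_{iJ_i}/\widehat\pi^{\,v}_{J_i}$. All other entries of $X$ are zero.

2. Replace $X$ by zero if the run was abandoned or some column sum exceeds $12mB$.

3. Let $\widetilde P$ be the average of $X+X^T$ over $R=\lceil20000\,mB\ell/\epsilon^2\rceil$ independent repetitions of steps 1 and 2.

4. Compute approximate top $K$ eigenvectors $\widehat U$ of $\widetilde P$ by shifted block power iteration, as specified in the proof of Theorem 2. Run $K$-means on the rows of $\widehat U$.

**Computation analysis.** Each resident or probe spends $O(Md)$ operations per level, so one run costs $O(NmBHMd)$. We have

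$$\ln M=O(\ell^{3/4}\sqrt{\ln\ell}),\qquad \ln(1/\delta)=O\big(\sqrt\ell\ln\ell+\ln(1/\epsilon)\big).$$

Hence any fixed power of $mBHMR$ is at most

$$\Phi=\exp\Big(O\big(\ell^{3/4}\sqrt{\ln\ell}+\sqrt{\ell\ln(1/\epsilon)}\big)\Big), \tag{6}$$

which is $N^{o(1)}$ whenever $\epsilon=N^{-o(1)}$. Building $\widetilde P$ takes $dN\Phi$ operations, and $\widetilde P$ has at most $2RN$ nonzeros.

## 4 Theoretical Analysis

The analysis has two parts. The first follows one resident and shows that its bin holds a good sample of its posterior. The second turns this statement about single rows into a spectral bound.

Call $i$ and $j$ *near* if $\|x_i-x_j\|^2\le200\ell$.

**Lemma 1.** *With probability $1-O(N^{-10})$, every point has a home containing all points near it, and the points in each cell have diameter at most $2w$ in $\mathbb R^d$.*

*Proof.* A given projection of a near pair differs by more than $100\ell$ with probability at most $2N^{-25}$. In one grid, a point is within $100\ell$ of a wall with probability at most $200m\ell/w=1/2$. So it has no home with probability at most $2^{-m}\le N^{-13}$.

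For a pair at distance more than $2w$, each projection differs by less than $w$ with probability at most $1/2$. Such a pair therefore shares a cell with probability at most $2^{-m}$. A union bound finishes the proof. ∎

From now on, fix cells with these properties. We analyze an *ideal* run, in which the Poisson processes live on all of $(0,\infty)$ and no run is abandoned. Residents choose among all children. Probes choose among the children with $\tau_v\in\mathcal I$, and disappear if there are none.

The *forest* consists of the arrivals, the marks and the paths of the residents. It does not depend on the probes. Given the forest, the probes are independent.

A density ratio has mean one. Hence at any node, given the earlier levels, Campbell's formula gives

$$\mathbb E\sum_{v:\,\tau_v\in\mathcal I}a_j(v)=\Lambda\qquad\text{for every }j. \tag{7}$$

Fix a point $i$ with path $v_1,\dots,v_H$. Write $g_h=g_{v_h}$ and $\xi_h=1/a_i(v_h)$.

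**Lemma 2.**

*(a) Given the first $h-1$ levels, $g_h\sim\mathcal N(\Delta_hx_i,\Delta_hI)$ and $\xi_h\sim\mathrm{Exp}(1)$ are independent. Given also $(g_h,\xi_h)$, the siblings of $v_h$ form a Poisson process whose intensity is at most the original one.*

*(b) There is an event $\mathcal E$ of probability $1-O(N^{-10})$ on which the ideal run coincides with Algorithm 1, and on which $\tau_{v_h}\in\mathcal I$ and $\xi_h\le12\ell$ for all $i$ and $h$.*

*Proof.* (a) By the mapping theorem, the pairs $(g_v,1/a_i(v))$ form a Poisson process of intensity $\mathcal N(\Delta_hx_i,\Delta_hI)\otimes dt$. The resident takes the first arrival of this process. The other points form its restriction to $t>\xi_h$.

(b) If $i$ and $k$ share a node of depth $h\ge1$, their sums of marks agree. By (a), these sums have laws $\mathcal N(t_hx_i,t_hI)$ and $\mathcal N(t_hx_k,t_hI)$. Variables with densities $f$ and $f'$ agree with probability at most $\int\sqrt{ff'}$, which here equals $e^{-t_h\|x_i-x_k\|^2/8}$.

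Outside probability $HN^{-23}$, all such pairs therefore satisfy $t_h\|x_i-x_k\|^2\le200\ell$. By (3) and Lemma 1, every step of every resident then has
$$y:=\Delta_h\|x_i-c\|^2\le400\eta\ell.$$

By (a), $\ln\tau_{v_h}=\ln\xi_h+y/2+\sqrt y\,\zeta$ with $\zeta$ standard normal. Outside probability $O(HN^{-11})$, all steps have $N^{-12}\le\xi_h\le12\ell$ and $|\zeta|\le5\sqrt\ell$. Then
$$-112\ell\le\ln\tau_{v_h}\le\ln(12\ell)+300\sqrt\eta\,\ell,$$
so every chosen child lies in $\mathcal I$.

Finally, at most $NH$ nodes are split, and each has more than $2M$ arrivals in $\mathcal I$ with probability at most $e^{-M/3}$. When none of these exceptions occurs, the two runs coincide by induction on the depth. ∎

Let $v=v_H$ and $z=z_v$, so that $z\sim p_i$. Abbreviate $s_j=s_j(v)$ and $S=\sum_{j=1}^Ns_j$. By (4), $\pi_j(z)=s_j/S$. Call $j$ *covered* if

$$q_j(v)\ge\frac{\min\{1,\;s_j/s_i\}}{\Omega}.$$

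The next lemma is the main step. Given the endpoint $z$, the log-likelihood ratio between $j$ and $i$ evolves almost linearly along the path. A probe of $j$ therefore pays essentially only the final ratio to follow $i$.

**Lemma 3.** $\displaystyle\mathbb E\sum_{j\text{ not covered}}\pi_j(z)\le2\delta.$

*Proof.* Fix $j$ near $i$, so that $j$ lies in the home of $i$. Put
$$\rho_h=\frac{a_j(v_h)}{a_i(v_h)},\qquad \rho=\prod_h\rho_h=\frac{s_j}{s_i}.$$
Let $O_h$ be the sum of $a_j$ over the siblings of $v_h$ whose arrivals lie in $\mathcal I$. On $\mathcal E$,

$$q_j(v)=\prod_h\frac{\rho_h}{\rho_h+\xi_hO_h}\ge\frac{\prod_h\min\{1,\rho_h\}}{Y},\qquad Y=\prod_h(1+\xi_hO_h). \tag{8}$$

*The denominator.* By Lemma 2(a), we may draw all pairs $(g_h,\xi_h)$ first and then fill in the forest level by level. By (7), each $O_h$ has conditional mean at most $\Lambda$. The $\xi_h$ are independent of each other and of $z$, so $\mathbb E[Y\mid z]\le(1+\Lambda)^H$. Thus, given $z$, we have $Y\le2(1+\Lambda)^H/\delta$ except with probability $\delta/2$.

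*The numerator.* The center $c$ cancels in $\rho_h$:
$$\ln\rho_h=\langle g_h,x_j-x_i\rangle-\tfrac12\Delta_h(\|x_j\|^2-\|x_i\|^2)=\Delta_h\ln\rho+b_h,$$
where $b_h=\langle g_h-\Delta_hz,\;x_j-x_i\rangle$. It follows that
$$\prod_h\min\{1,\rho_h\}\ge\min\{1,\rho\}\,e^{-\sum_h|b_h|}.$$

The $b_h$ are centered, jointly Gaussian with $z$, and uncorrelated with $z$. Hence they are independent of $z$. For signs $e_h\in\{\pm1\}$, put $\bar e=\sum_h\Delta_he_h$. Then
$$\operatorname{Var}\sum_he_hb_h=\|x_j-x_i\|^2\sum_h\Delta_h(e_h-\bar e)^2\le200\ell.$$
A union bound over the $2^H$ sign patterns gives $\sum_h|b_h|\le20\sqrt{\ell\ln(2^{H+1}/\delta)}$, except with probability $\delta/2$.

By (8) and the definition of $\Omega$, we obtain $\Pr[\mathcal E,\ j\text{ not covered}\mid z]\le\delta$. Multiply by $\pi_j(z)$, sum over near $j$ and take expectations. This contributes at most $\delta$. Points that are not near contribute at most $N^{-24}$ by (2), and the complement of $\mathcal E$ contributes $O(N^{-10})$. ∎

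**Lemma 4.** *Let $f_1,\dots,f_N$ be Euclidean vectors of norm at most one, determined by the forest. Then*
$$\mathbb E\,\frac{\|\sum_j(Z_{jv}-s_j)f_j\|}{S}\le5\delta,\qquad \mathbb E\Big\|\sum_j\big(\widehat\pi_j^{\,v}-\pi_j(z)\big)f_j\Big\|\le10\delta.$$

*Proof.* Condition on the forest. The $Z_{jv}$ are independent and nonnegative, with means at most $s_j$. For covered $j$, the mean is exactly $s_j$, and

$$\operatorname{Var}Z_{jv}\le\frac{s_j^2}{Bq_j(v)}\le\delta^2s_j\max\{s_i,s_j\}\le\delta^2s_jS. \tag{9}$$

So the sum over covered $j$ has expected norm at most $\delta S$. Each other term contributes at most $2s_j$. Lemma 3 now gives the first bound.

For the second, apply the first to $f_j$ and to the constant $1$, using the identity
$$\sum_j(\widehat\pi_j^{\,v}-\pi_j)f_j=\Big(1-\frac{\widehat S_v}{S}\Big)\sum_j\widehat\pi_j^{\,v}f_j+\frac1S\sum_j(Z_{jv}-s_j)f_j.\qquad∎$$

**Theorem 1 (posteriors and denoisers).** *For any $N$ points and $1/N\le\epsilon\le1/2$, one can produce $(z_i,J_i,\widehat p_i,\widehat x_i)$ for all $i$ in $dN\Phi$ operations, so that the following hold for each $i$.*

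*(a) The law of $(z_i,J_i)$ is within total variation distance $\epsilon$ of drawing $z\sim\mathcal N(x_i,I)$ and then $J\sim\pi(z)$.*

*(b) With probability at least $1-\epsilon$,*
$$|\widehat p_i-p(z_i)|\le\epsilon\,p(z_i)\qquad\text{and}\qquad\Big\|\widehat x_i-\sum_j\pi_j(z_i)x_j\Big\|\le\epsilon.$$

*Proof.* Run Algorithm 1, and let $v$ be the bin of $i$. Output
$$z_i=z_v,\qquad J_i\sim\widehat\pi^{\,v},\qquad \widehat p_i=\frac{p_i(z_v)\,\widehat S_v}{s_i},\qquad \widehat x_i=\sum_j\widehat\pi_j^{\,v}x_j.$$
The sums are computed once per bin. Passing to the ideal run changes probabilities by $O(N^{-10})$.

Part (a) is Lemma 4 applied to test functions $f_j=f(z,j)\in[-1,1]$.

For (b), taking $f_j=1$ shows that $\widehat p_i$ has expected relative error at most $5\delta$. Next take $f_j=(x_j-x_i)/(2w)$ in the home of $i$, and $f_j=0$ outside it. By (2), the points outside satisfy $\sum_jP_{ij}\|x_j-x_i\|\le N^{-20}$. Hence $\widehat x_i$ has expected error at most $21w\delta$. Markov's inequality gives (b). ∎

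Accuracy in each row does not by itself imply spectral accuracy, because the errors of many rows could collect in one column. The second part of the analysis rules this out.

**Theorem 2 (spectral approximation).** *For any $N$ points and $1/N\le\epsilon\le1/2$, Algorithm 2 builds $\widetilde P$ in $dN\Phi$ operations, and with probability at least $1-1/N$,*
$$\|\widetilde P-P\|\le\epsilon.$$
*For any $K<N$, a further $K^2N\Phi$ operations give $\widehat U$ with orthonormal columns such that, with probability at least $0.98$,*

$$\operatorname{tr}\widehat U^T(I-P)\widehat U\le\min_{U^TU=I}\operatorname{tr}U^T(I-P)U+3K\epsilon. \tag{10}$$

*Proof.* Define
$$A_{ij}=\int\frac{p_i}{p_i+p_j}\cdot\frac{p_ip_j}{p}.$$
Then $A+A^T=P$. In the ideal run, $A_{ij}=\mathbb E[\theta_{ij}\pi_j(z)]$ by (4).

*Rows of the bias.* Fix $i$, and let $y_j=\min\{\theta_{ij}Z_{jv},2s_i\}$. Then
$$F_{ij}-\theta_{ij}\pi_j=y_j\Big(\frac1{T_v}-\frac1S\Big)-\frac{(\theta_{ij}Z_{jv}-2s_i)_+}{S}+\frac{\theta_{ij}(Z_{jv}-s_j)}{S}.$$
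We bound the three terms in turn.

- We have $\sum_jy_j\le T_v$. Also $|T_v-S|\le|\widehat S_v-S|$, because $\sum_{k\in Q_v}s_k\le S$. By Lemma 4, the first terms have expected absolute sum at most $5\delta$.

- Given the forest, for covered $j$ the variable $\theta_{ij}Z_{jv}$ has mean at most $s_i$. By (9), its variance is at most $\delta^2s_is_j$. The inequality $(t-s_i)_+\le t^2/(4s_i)$, applied to the centered variable, bounds the expected excess over $2s_i$ by $\delta^2s_j/4$. For other $j$ the expected excess is at most $s_j$. By Lemma 3, the second terms total at most $\delta^2/4+2\delta$.

- The third term has conditional mean zero for covered $j$. For other $j$, its conditional mean is at most $\pi_j$ in absolute value. These total at most $2\delta$.

Hence $\sum_j|\mathbb EF_{ij}-A_{ij}|\le10\delta$.

*Columns of the bias.* On $\mathcal E$, each resident $i$ of a bin $v$ has $s_i(v)=\prod_h\xi_h^{-1}\ge(12\ell)^{-H}$. So $T_v\ge|Q_v|(12\ell)^{-H}$, and
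$$\sum_{i\in Q_v}F_{ij}\le(12\ell)^HZ_{jv}.$$
Point $j$ enters at most $m$ trees. Applying (7) at each level gives $\mathbb E\sum_vZ_{jv}\le m\Lambda^H$. The columns of $A$ sum to at most one, so
$$\sum_i|\mathbb EF_{ij}-A_{ij}|\le m(12\ell\Lambda)^H+N\Pr[\mathcal E^c]+1\le\Gamma.$$

The squared spectral norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum. Therefore
$$\|\mathbb EF-A\|\le\sqrt{10\delta\Gamma}\le\epsilon/6.$$

*Concentration.* By (5), $\sum_{i\in Q_v}F_{ij}\le2$. Point $j$ reaches at most $mB$ bins, so every column of $F$ sums to at most $2mB$. Given $F$, the rows sampled in step 1 are independent and have mean $F$. By Chernoff's bound, some column sum exceeds $12mB$ with probability at most $N2^{-12mB}$.

Bad cells, the complement of $\mathcal E$, and step 2 together have probability $O(N^{-10})$. Since always $\|X\|\le\sqrt N$, the actual output satisfies $\|\mathbb E(X+X^T)-P\|\le\epsilon/2$. After step 2 we also have $\|X\|\le\sqrt{12mB}$.

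The matrix Hoeffding inequality [24] applies to $R$ independent centered symmetric $N\times N$ matrices of norm at most $a$. It states that their average has norm above $t$ with probability at most $2Ne^{-Rt^2/(8a^2)}$. Taking $a=4\sqrt{12mB}$ and $t=\epsilon/2$ proves the first claim.

*Eigenvectors.* The matrix $\widetilde P$ is nonnegative, with row sums at most $\kappa=13mB$. Hence $\kappa I+\widetilde P=EE^T$ for an explicit sparse matrix $E$, which has one column per edge and one per vertex, and $\|E\|^2\le2\kappa$.

We use the per-vector guarantee for randomized block power iteration [25, Theorem 1]. With probability $0.99$, $O(\ell/\epsilon')$ iterations on $E$ give $K$ orthonormal vectors whose Rayleigh quotients are within $\epsilon'\|E\|^2$ of the top $K$ eigenvalues of $EE^T$. Take $\epsilon'=\epsilon/(2\kappa)$. This loses $K\epsilon$ in the objective, and passing between $\widetilde P$ and $P$ loses $2K\epsilon$. ∎

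## 5 Comparison with the Kernel Graph

### 5.1 An operator inequality

Call $G$ an *admissible normalization* of $W$ if its row sums are at most one and $G_{ij}=W_{ij}C_{ij}$ for a positive semidefinite matrix $C$ with nonnegative entries. Its Laplacian is $L_G=\operatorname{diag}(G\mathbf 1)-G$. With $d_i=\sum_jW_{ij}$, examples are:

- the doubly stochastic scaling of $W$ [26], for which $C$ has rank one;
- the Metropolis weights, $C_{ij}=\min\{1/d_i,1/d_j\}$;
- the rescaled ratio-cut weights, $C_{ij}=1/\max_kd_k$.

**Theorem 3.** *For every dataset and every admissible normalization $G$, we have $L_G\preceq I-P$.*

The identities in the proof come from the Segal–Bargmann transform [27]. An asymptotic comparison between entropic couplings and noising–denoising, at large temperature, appears in [28].

*Proof.* Adding a nonnegative diagonal to $C$ makes $G$ stochastic without changing $L_G$. It then suffices to show $P\preceq G$.

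Let $g\sim\mathcal N(0,I)$. For $f\in\mathbb R^N$, completing the square gives

$$f^TPf=\int\frac{(\sum_if_ip_i)^2}{p}=\sup_{u\in L^2(p)}\sum_i\Big(2f_i\,\mathbb Eu(x_i+g)-\mathbb Eu(x_i+g)^2\Big). \tag{11}$$

By uniqueness of Laplace transforms, finite sums $u(z)=\sum_ac_ae^{\langle a,z\rangle-\|a\|^2/2}$ are dense in $L^2(p)$. Fix such a $u$. Then
$$\mathbb Eu(x+g)=\sum_ac_ae^{\langle a,x\rangle},\qquad \mathbb E\,u(y+g)u(x+g)=\sum_{a,b}c_ac_be^{\langle a,y\rangle+\langle b,x\rangle+\langle a,b\rangle}.$$

Let $\phi$ be a feature map of the kernel $k(x,y)=e^{-\|x-y\|^2/2}$, and define
$$\psi(x)=\sum_ac_ae^{\langle a,x\rangle+\|a\|^2/2}\,\phi(x+a).$$
Expanding the squares in the exponents gives
$$\langle\phi(x),\psi(y)\rangle=k(x,y)\,\mathbb Eu(x+g),\qquad \langle\psi(x),\psi(y)\rangle=k(x,y)\,\mathbb E\,u(x+g)u(y+g).$$

Write $C_{ij}=\langle\omega_i,\omega_j\rangle$ and $u_i=u(x_i+g)$. Then

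$$\begin{aligned}0&\le\Big\|\sum_i\big(f_i\phi(x_i)-\psi(x_i)\big)\otimes\omega_i\Big\|^2\\&=f^TGf-2\sum_{i,j}G_{ij}f_i\,\mathbb Eu_i+\sum_{i,j}G_{ij}\,\mathbb Eu_iu_j\\&\le f^TGf-2\sum_if_i\,\mathbb Eu_i+\sum_i\mathbb Eu_i^2.\end{aligned}$$

The last step uses $2u_iu_j\le u_i^2+u_j^2$ and the fact that $G$ is symmetric, nonnegative and stochastic. Taking the supremum in (11) gives $f^TPf\le f^TGf$. ∎

The kernel bandwidth in Theorem 3 cannot be increased. For two points at distance $r\to0$, the second eigenvalue of $P$ is asymptotic to $r^2/4$. That of the doubly stochastic kernel of bandwidth $\sigma$ is asymptotic to $r^2/(4\sigma^2)$.

### 5.2 Recovering exact spectral clustering

Call a partition $\mathcal C_1,\dots,\mathcal C_K$ *$\varphi$-stable* if there are regions $\mathcal R_k\subset\mathbb R^d$ such that, for every $k$,
$$\sum_{i\in\mathcal C_k}\Pr[x_i+g\notin\mathcal R_k]+\sum_{i\notin\mathcal C_k}\Pr[x_i+g\in\mathcal R_k]\le\varphi|\mathcal C_k|.$$
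For example, clusters of equal size, each separated from the rest by a hyperplane with margin $t$, are $Ke^{-t^2/2}$-stable in every dimension.

The *indicator matrix* of a partition has columns $\mathbf 1_{\mathcal C_k}/\sqrt{|\mathcal C_k|}$. Put $\operatorname{dist}(U,V)=\|UU^T-VV^T\|_F$.

**Theorem 4.** *Let $G$ be admissible. Suppose the $(K+1)$-st smallest eigenvalue of $L_G$ is at least $\gamma>0$, and let $U_G$ contain its bottom $K$ eigenvectors. Suppose the data has a $\varphi$-stable partition with indicator matrix $U_*$. Then any $\widehat U$ satisfying (10) has*
$$\operatorname{dist}(\widehat U,U_G)^2\le\frac{2K(\varphi+3\epsilon)}{\gamma}.$$
*Moreover, the indicator matrix $V$ of any $\alpha$-approximate $K$-means clustering of the rows of $\widehat U$ has*
$$\operatorname{dist}(V,U_*)^2\le\frac{32\alpha K(\varphi+3\epsilon)}{\gamma}.$$

*Proof.* Write $p_{\mathcal C}=\sum_{i\in\mathcal C}p_i$. For each cluster $\mathcal C$, stability gives
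$$\mathbf 1_{\mathcal C}^T(I-P)\mathbf 1_{\mathcal C}=\int\frac{p_{\mathcal C}(p-p_{\mathcal C})}{p}\le\int\min\{p_{\mathcal C},\,p-p_{\mathcal C}\}\le\varphi|\mathcal C|.$$
So both $U_*$ and $\widehat U$ have objective at most $K(\varphi+3\epsilon)$.

Theorem 3 gives $I-P\succeq L_G\succeq\gamma(I-U_GU_G^T)$. Hence every $U$ with $K$ orthonormal columns satisfies
$$\operatorname{dist}(U,U_G)^2=2\operatorname{tr}U^T(I-U_GU_G^T)U\le\frac2\gamma\operatorname{tr}U^T(I-P)U.$$
This proves the first claim. By the triangle inequality, it also gives $\operatorname{dist}(\widehat U,U_*)^2\le8K(\varphi+3\epsilon)/\gamma$.

The $K$-means cost of $V$ is $\|\widehat U-VV^T\widehat U\|_F^2=\frac12\operatorname{dist}(\widehat U,V)^2$. Therefore $\operatorname{dist}(V,U_*)\le(1+\sqrt\alpha)\operatorname{dist}(\widehat U,U_*)$, which proves the second claim. ∎

The algorithm never computes $G$, so one output serves all admissible normalizations.

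**The Laplace kernel.** The usual kernel of RB is $e^{-\|x-y\|_1}$. Translate the data to have nonnegative coordinates, and map $x$ to the functions $\sqrt2\,\mathbf 1_{[0,x^{(l)}]}$ for $l=1,\dots,d$. Squared distances become $2\|x-y\|_1$, so the Gaussian kernel of the images is the Laplace kernel.

Algorithm 2 needs only squared distances, and inner products of fresh Gaussian vectors with the points present at a node. Here such an inner product is a sum of $d$ independent Brownian motions evaluated at the coordinates. After sorting, it can be sampled in $O(d)$ time per point. Theorems 2–4 therefore hold for the Laplace kernel with the same running time, with $P$ and stability defined from the images.

### 5.3 Why the normalization matters

Let $D=\operatorname{diag}(d_i)$.

**Proposition 5.** *Suppose a matrix within $0.1$ of $D^{-1/2}WD^{-1/2}$ in spectral norm can always be listed in $dN^{1+o(1)}$ time. Fix $c>1$ and $a>c^2/(c^2-1)$. Given $n$ sites and $n^a$ queries, suppose each query is either within $r$ of a site, or at least $cr$ from all sites and all other queries. Then all queries can be classified in $dn^{a+o(1)}$ time.*

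*Proof.* Take $\lceil n^{a-1}\rceil$ copies of each site, together with the queries. Scale the data so that the kernel equals $n^{1-a}$ at distance $r$. A query of the first kind has degree at least $2$. A query of the second kind has degree $1+O(n^{a-c^2(a-1)})=1+o(1)$. The diagonal entry $1/d_i$ separates the two cases. ∎

In the hashing model of [23], query time $n^{o(1)}$ for $c$-approximate Euclidean near neighbor search on random instances requires space $n^{(c^2/(c^2-1))^2-o(1)}$. For $c=\sqrt2$ this is $n^{4-o(1)}$, while Proposition 5 would give that amortized query time with only $n^{2.01}$ queries. This is evidence of a barrier for degree normalization. It is not a lower bound for general algorithms.

## 6 Conclusion

With the anchor normalization, the fully connected Gaussian graph of any dataset can be approximated to spectral error $N^{-o(1)}$ in $dN^{1+o(1)}$ operations. The construction changes random binning so that each point both lives in one bin and probes others. The same bins approximate the empirical denoiser at a Gaussian perturbation of every point. A sharp operator inequality transfers the result to exact spectral clustering on admissibly normalized kernel graphs, given an eigengap and noise-stable clusters. It remains open whether the overhead (6) can be made polylogarithmic for constant $\epsilon$.
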